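# Sparse polynomial chaos without decay assumptions for optimal control of uniformly elliptic diffusion equations with affine random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed mean–variance optimal control of stationary and time-dependent diffusion equations on the unit cube, with a deterministic target. The coefficient is affine in $N$ independent uniform random variables and differs from $1$ by at most $\kappa<1$. No decay, smoothness or locality of its modes is assumed. We prove that the optimal state and control have $n$-term polynomial chaos approximations with $L^2$ error $O(n^{-s})$, where $s>0$ and the constant are independent of $N$. For the stationary problem in two dimensions, the best such exponent is $1/2-\kappa^{1+o(1)}$ as $\kappa\to0$. For the stationary problem on a uniform mesh with elementwise constant modes, we also give a deterministic solver for the stochastic Galerkin system. After reading the coefficient, its work is nearly linear in the number of mesh nodes and polynomial in the inverse accuracy and the variance penalty. This work is independent of $N$, of the polynomial degree and of the control penalty.

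---

Stochastic Galerkin discretizations of control problems with uncertain coefficients are very large. With $J$ spatial unknowns and $P$ chaos polynomials, the state and the control are $J\times P$ matrices, and $P$ grows combinatorially with the number $N$ of random variables. Benner, Onwunta and Stoll [7] treat such systems by combining a shifted mean-based preconditioner, which builds on [22], with low-rank truncation of the iterates. Their method assumes that the solution is compressible, and they identify rank growth during the iteration as a remaining difficulty. One of their two low-rank factors still has $P$ rows. Recent work develops the preconditioner further [20].

The established explanation of compressibility is that the variables have decaying importance. For a coefficient with modes $\psi_j$, Cohen, DeVore and Schwab [11] obtain rates independent of $N$ when $\sum_j\|\psi_j\|_\infty^p$ is bounded for some $p<1$. Kunoth and Schwab [19] extend this theory to control problems. Bachmayr, Cohen and Migliorati [4] weaken the hypothesis to a pointwise bound on $\sum_j\rho_j|\psi_j(x)|$ with growing weights $\rho_j$. Without the weights, their estimate gives square summability of the chaos coefficients, which implies no rate.

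Parametric holomorphy cannot close this gap. The Bohnenblust–Hille inequality does give dimension-free sparsity of bounded polynomials of fixed degree $k$ [8, 15]. However, its optimal summability exponent $2k/(k+1)$ tends to $2$.

We show that for diffusion equations on the cube with affine coefficients, uniform ellipticity alone gives an algebraic rate. All variables may be equally important, and the modes may be arbitrary measurable functions. The reason is that the mean-based iteration contracts in a norm which measures sparsity, as well as in the energy norm. This also keeps the truncated iterates sparse. We then show, in two dimensions, that the best rate depends on the contrast of the coefficient.

The upper bounds adapt the perturbation argument of Meyers [21] to the chaos index. Vector-valued estimates of this kind are used in stochastic homogenization, with norms on the probability space [17]. Non-Hilbertian spatial norms of chaos coefficients appear in [3], under decay and smoothness hypotheses. Spatially local chaos expansions were proposed in [10]. To our knowledge, algebraic rates for arbitrary modes and their dependence on the contrast are new.

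Section 1 states the problem. Section 2 proves sparsity for the stationary equation and constructs the solver. Section 3 treats the parabolic equation, and Section 4 proves the limit on the rate.

## 1 Problem statement

Let $D=(0,1)^d$ with $d\ge2$. We write $\|\cdot\|$ for the $L^2$ norm in all variables present, including the random ones. Given $\alpha\ge0$, $\beta>0$ and a deterministic target $\bar y\in L^2$, we minimize

$$\mathcal J(y,u)=\frac12\|y-\bar y\|^2+\frac\alpha2\|y-\mathbb Ey\|^2+\frac\beta2\|u\|^2\tag{1}$$

subject to a diffusion equation with homogeneous Dirichlet conditions. As in [7], both $y$ and $u$ are random. Throughout,

$$\gamma=\sqrt{(1+\alpha)/\beta},$$

which is the shift in the preconditioner of [7].

### 1.1 The random coefficient

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[-1,1]$. We assume that

$$a(x,\xi)=1+\psi_0(x)+\sum_{j=1}^N\xi_j\psi_j(x),\qquad \sum_{j=0}^N|\psi_j(x)|\le\kappa,\qquad 0<\kappa<1.\tag{2}$$

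This is just uniform ellipticity. An affine coefficient with values in $[a_{\min},a_{\max}]\subset(0,\infty)$ takes this form after division by the midpoint of the interval, with $\kappa=(a_{\max}-a_{\min})/(a_{\max}+a_{\min})$. The division only rescales $u$ and $\beta$. For a truncated Karhunen–Loève expansion, (2) must hold at the chosen truncation.

Let $L_\nu$, $\nu\in\mathbb N_0^N$, be the orthonormal Legendre polynomials. We use Galerkin projection onto the span of $\{L_\nu:\nu\in\Lambda\}$, where $\Lambda$ is any index set containing $0$. The choice $\Lambda=\mathbb N_0^N$ means no stochastic discretization.

Let $\Psi(x)$ be the Galerkin matrix of multiplication by $a(x,\cdot)-1$. The matrix of $\xi_j$ is symmetric and has at most two nonzero entries per row, each of modulus at most $1$. Hence

$$\|\Psi(x)\|_{\ell^2\to\ell^2}\le\kappa,\qquad \|\Psi(x)\|_{\ell^p\to\ell^p}\le2\kappa\quad(1\le p\le\infty).\tag{3}$$

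### 1.2 Measures of sparsity

For $F=\sum_\nu F_\nu L_\nu$, we call the function $F_\nu$ a *column* and the sequence $F(x)=(F_\nu(x))_\nu$ a *row*. Define

$$\|F\|_{r,p}=\Big(\int\|F(x)\|_{\ell^p}^r\,dx\Big)^{1/r}.$$

For vector fields, the component index is regarded as part of $x$. Thus $\|F\|_{2,2}=\|F\|$ and $\|F\|_{p,p}^p=\sum_\nu\|F_\nu\|_{L^p}^p$. The Riesz–Thorin theorem holds for these mixed norms [6].

Let $\sigma_n(F)$ be the $L^2$ error of the best approximation of $F$ with $n$ nonzero columns. Let $\sigma_n^{\rm loc}(F)$ be the best error with $n$ nonzero entries in each row, so that $\sigma_n^{\rm loc}\le\sigma_n$. An approximation with $n$ columns has rank at most $n$. Its tensor-train ranks in the variables $(x,\xi_1,\dots,\xi_N)$ are also at most $n$.

We use Stechkin's inequality. If $0<p<2$ and the $n$ largest entries of a sequence $c$ are removed, the remainder has $\ell^2$ norm at most

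$$n^{-(1/p-1/2)}\|c\|_{\ell^p}.\tag{4}$$

## 2 The stationary control problem

The constraint in this section is $-\nabla\cdot(a\nabla y)=u$. We treat two choices of the spatial space $V$ together.

- In the *continuous case*, $V=H_0^1(D)$.
- In the *discrete case*, $V\subset H_0^1(D)$ is the $\mathbf Q_1$ space on a uniform mesh of width $h$, with dimension $J\ge2$, and the $\psi_j$ are constant on each element.

In the discrete case we represent functions and gradients by their values at the $2^d$ Gauss points of each element. We compute mixed norms with the Gauss rule, which is exact for the mass and stiffness forms. On each element, nodal values and Gauss values are related by a fixed invertible matrix. Mixed norms of elementwise $\mathbf Q_1$ functions are therefore uniformly equivalent whether we use integrals, nodes or Gauss points.

Let $H$ be the $L^2$ closure of $V$. After projecting, we may assume $\bar y\in H$. Let $A=\nabla^*\nabla$ be the Dirichlet Laplacian associated with $V$. The constraint reads $Ky=u$, where $K=A+\nabla^*\Psi\nabla$ is defined by its form and is positive and self-adjoint on $H\otimes\ell^2(\Lambda)$. The functional (1) is strongly convex on the graph of $K$, so it has a unique minimizer.

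**Lemma 1.** *Let $(y,u)$ be optimal, and set*

$$w=\gamma^{-1}u+iy,\qquad v=\frac{\bar y+\alpha\mathbb Ey}{1+\alpha}.$$

*Then $v$ is deterministic, $\|v\|\le\|\bar y\|$, and*

$$(K-i\gamma)w=\gamma v.\tag{5}$$

*Proof.* The optimality condition is $(1+\alpha)y+\beta K^2y=\bar y+\alpha\mathbb Ey$. Thus $y=\gamma^2(\gamma^2+K^2)^{-1}v$, and $u=Ky$ gives (5). Since $\|\mathbb Ey\|\le\|y\|\le\|v\|$, we have $(1+\alpha)\|v\|\le\|\bar y\|+\alpha\|v\|$. ∎

We measure errors in $w$, that is, in the norm $(\|y\|^2+\gamma^{-2}\|u\|^2)^{1/2}$.

### 2.1 The mean-based iteration preserves sparsity

Define

$$\mathcal Dw=(\gamma^{-1/2}\nabla w,\ w),\qquad \Pi=\gamma\,\mathcal D(A-i\gamma)^{-1}\mathcal D^*=\begin{bmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}\end{bmatrix}.$$

The operator $\Pi$ acts on each column separately. With $g=\gamma^{-1/2}\nabla w$, equation (5) becomes

$$(g,w)=\Pi(-\Psi g,\ v).\tag{6}$$

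We rely on the following classical result.

**Proposition 1** ([5, 12], [16, §§5.3, 5.6, 6.2]). *Consider a Fourier multiplier on a torus or on a uniform periodic grid. Suppose that its symbol satisfies $|\partial^\iota m(\theta)|\le c|\theta|^{-|\iota|}$ up to a sufficiently high order depending on $d$. On a grid, the symbol is $2\pi$-periodic and the bound is required on $[-\pi,\pi]^d$. Then, for $1<p\le2$ and $r\in\{p,2\}$, its columnwise action has norm at most $C_dc/(p-1)$ in $\|\cdot\|_{r,p}$. The same holds on $\mathbb R$ times a torus under the corresponding bounds with parabolic scaling.*

Here the symbol bounds give Hörmander's condition for the kernel. The scalar Calderón–Zygmund theorem and Fubini's theorem give $r=p$, and the Banach-valued theorem then gives $r=2$.

**Lemma 2.** *We have $\|\Pi_{11}\|_{2,2}\le1$. There is $C_0\ge1$, depending only on $d$, such that*

$$\|\Pi\|_{r,p}\le \frac{C_0}{p-1}\qquad(1<p\le2,\ r\in\{p,2\}).\tag{7}$$

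*Proof.* The first bound follows from $\lambda/|\lambda-i\gamma|\le1$ for $\lambda\ge0$.

For (7), extend scalar functions oddly across the faces of $D$. Extend the $l$th component of a vector field evenly in $x_l$ and oddly in the other variables. Then $\Pi$ is a restriction of a periodic multiplier with matrix symbol

$$\frac{(b,\sqrt t\,e)(b,\sqrt t\,e)^*}{|b|^2-it|e|^2}.$$

In the continuous case, $b=i\theta$, $e=1$ and $t=\gamma$. In the discrete case, $t=\gamma h^2$. There $b(\theta)$ and $e(\theta)$ are the vectors of trigonometric polynomials that evaluate the gradient and the function at the Gauss points of the reference element, weighted by the square roots of the Gauss weights.

In both cases $|b|\asymp|\theta|$ and $|e|\asymp1$. The denominator therefore has modulus at least $c(|\theta|^2+t)$. Derivatives of order $j$ of the numerator and denominator are bounded by $C_j(|\theta|^2+t)|\theta|^{-j}$. Proposition 1 applies to each entry, uniformly in $t$. ∎

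**Lemma 3.** *There are $p\in(1,2)$ and $\rho<1$, depending only on $\kappa$ and $d$, such that*

$$\|\Pi_{11}\Psi\|_{r,q}\le\rho\qquad(p\le q\le2,\ r\in\{q,2\}).$$

*Moreover, $s:=1/p-1/2$ satisfies $s\ge1/2-4C_0\kappa$.*

*Proof.* By (3) and Lemma 2,

$$\|\Pi_{11}\Psi\|_{2,2}\le\kappa,\qquad \|\Pi_{11}\Psi\|_{r,q}\le\frac{2C_0\kappa}{q-1}.$$

If $4C_0\kappa\le1/2$, take $p=1+4C_0\kappa$ and $\rho=1/2$.

Otherwise, interpolate between $(2,2)$ and each of $(2,3/2)$ and $(3/2,3/2)$. For $1/q=1/2+\vartheta/6$ this gives the bound $\kappa(4C_0)^\vartheta$, which is below $1$ for small $\vartheta>0$. In this case $s>0>1/2-4C_0\kappa$. ∎

We can now prove the sparsity theorem.

**Theorem 1.** *Assume (2), and let $p$ and $s$ be as in Lemma 3. Put $s'=\min\{s,1/d\}$. In both the continuous and the discrete case, the optimal pair satisfies*

$$\|\mathcal Dw\|_{2,p}\le C\|\bar y\|,\tag{8}$$

*and, for all $n\ge1$,*

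$$\sigma_n^{\rm loc}(w)\le Cn^{-s}\|\bar y\|,\qquad \sigma_n(w)\le C\big(\gamma^{d/2}/n\big)^{s'}\|\bar y\|.\tag{9}$$

*The constant $C$ depends only on $\kappa$ and $d$. In particular, it is independent of $N$, $\Lambda$, $h$, $\alpha$, $\beta$ and the modes $\psi_j$.*

*Proof.* By (6),

$$g=\sum_{k\ge0}(-\Pi_{11}\Psi)^k\Pi_{12}v$$

in $L^2$. The function $v$ has only one nonzero column, so $\|v\|_{r,q}\le\|v\|\le\|\bar y\|$ for $r\le2$. By Lemma 3, the series also converges in every norm listed there. The second component of (6) and Lemma 2 then give

$$\|\mathcal Dw\|_{r,q}\le C\|\bar y\|\qquad(p\le q\le2,\ r\in\{q,2\}).\tag{10}$$

This proves (8). Applying (4) to each row proves the first bound in (9).

For the second bound, let $1/q=1/2+s'$. Since $ds'\le1$, the Gagliardo–Nirenberg inequality gives

$$\|w_\nu\|_{L^2}\le C\|\nabla w_\nu\|_{L^q}^{ds'}\|w_\nu\|_{L^q}^{1-ds'}\le C\gamma^{ds'/2}\|\mathcal Dw_\nu\|_{L^q}.$$

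Sum the $q$th powers, use (10) with $r=q$, and apply (4) to the sequence $(\|w_\nu\|_{L^2})_\nu$. ∎

For $d=2$ we have $s'=s$. In the discrete case, (8) shows that the $J\times P$ nodal matrix of $w$ can be approximated to accuracy $\varepsilon\|\bar y\|$ with $O(\varepsilon^{-1/s})$ entries per row, however large $N$ and $P$ are.

### 2.2 Computing a sparse approximation

We iterate (6) and keep $n$ entries in each row. Different rows may select different polynomials, so an iterate can have about $Jn$ nonzero columns. Applying $\Pi$ to all of them would take quadratic work in $J$. Instead we apply $\Pi$ to a few linear combinations of columns and then recover each row. The next lemma is a standard construction from deterministic compressed sensing [13, 14].

**Lemma 4.** *For integers $M,R\ge2$ there is an explicit matrix $S$ with $M$ columns and $O(R^2\log^3M)$ rows, with the following property. For every $c\in\mathbb C^M$, one can compute from $Sc$ a sparse vector $\tilde c$ such that*

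$$\|c-\tilde c\|_\infty\le\|c\|_1/R.$$

*Decoding, and generating any column of $S$, take time polynomial in $R$ and $\log M$.*

*Proof.* Let $b=\lceil\log_2M\rceil$ and choose a prime $Q\in[2bR,4bR]$. Use the binary digits of an index $j\in\{0,\dots,M-1\}$ as the coefficients of a polynomial $f_j$ over $\mathbb F_Q$. Place $j$ in the $Q$ buckets $(t,f_j(t))$, $t\in\mathbb F_Q$. For each bucket and each binary digit, record the sums of the entries whose index has that digit equal to $0$ and to $1$.

Two indices share fewer than $b$ buckets. Averaged over the buckets of $j$, the other entries therefore have $\ell^1$ mass at most $\|c\|_1/(2R)$. So the average of these bucket sums estimates $c_j$ to that accuracy.

If $|c_j|>\|c\|_1/R$, then in some bucket $|c_j|$ exceeds the mass of all other entries. Comparing the moduli of the two sums for each digit reveals $j$. Extract one candidate from each bucket in this way, estimate the candidates by averaging, and set all other entries to zero. ∎

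Let $c^\circ$ consist of the $n$ largest entries of $\tilde c$, and put $\delta=\|c\|_1/R$. Then

$$\|c^\circ\|_p\le\|c\|_p+n\delta,\qquad \|c-c^\circ\|_2\le n^{-s}\|c\|_p+3n\delta.\tag{11}$$

Indeed, each retained entry has error at most $\delta$. Any omitted entry of $c$ exceeds any retained one in modulus by at most $2\delta$. Comparison with the $n$ largest entries of $c$, followed by (4), gives the second bound.

We count arithmetic operations and comparisons at unit cost.

**Theorem 2.** *Assume (2) in the discrete case. Let $\Lambda$ be a total-degree set of any degree, or all of $\mathbb N_0^N$. Suppose the coefficient is given by the list of the $Z$ nonzero element values of the $\psi_j$. For $0<\varepsilon\le1/2$, a deterministic algorithm computes $\tilde y,\tilde u\in V\otimes\ell^2(\Lambda)$ with*

$$\|y-\tilde y\|^2+\gamma^{-2}\|u-\tilde u\|^2\le\varepsilon^2\|\bar y\|^2$$

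*in at most*

$$CZ+CJ\Big(\frac{(1+\alpha)\log J}{\varepsilon}\Big)^{C}$$

*operations. Every truncated iterate has at most $C((1+\alpha)/\varepsilon)^{1/s}$ entries per row. The constant $C$ depends only on $\kappa$ and $d$.*

*Proof.* Normalize $\|\bar y\|=1$. We first solve (5) to accuracy $C\eta$, for a given deterministic $v$ with $\|v\|\le2$ and a small $\eta>0$. Set

$$k=\lceil\log\eta/\log\kappa\rceil,\qquad n=\lceil\eta^{-1/s}\rceil,\qquad \tau=\eta^2/(k+1).$$

*Step 1: truncating the coefficient.* On each element, discard the $\psi_j$ with $j\ge1$ and $|\psi_j|<\tau$. At most $1/\tau$ random modes remain there. The resulting matrix $\tilde\Psi$ still satisfies (3), and hence Lemma 3.

The squares of the discarded values sum to at most $\tau$. Write $\Psi-\tilde\Psi=U+U^T$, where $U$ raises the total degree by one. If $c$ has degree at most $k$, each entry of $Uc$ is a sum of at most $k+1$ terms. The Cauchy–Schwarz inequality gives $\|Uc\|_2^2\le(k+1)\tau\|c\|_2^2$. By duality the same bound holds for $U^T$. Hence

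$$\|(\Psi-\tilde\Psi)c\|_2\le2\eta\|c\|_2.\tag{12}$$

*Step 2: applying $\Pi$.* Suppose $F$ has at most $n_1=n\lceil1+2/\tau\rceil$ entries per row. Sort and label its nonzero columns. Their number is at most $M=\lceil CJn_1\rceil$, and $\Pi F$ has no other nonzero columns. With $q=1+1/\log M$, Lemma 2 gives

$$\|\Pi F\|_{2,1}\le e\|\Pi F\|_{2,q}\le C\log M\,\|F\|_{2,1}\le Cn_1\log M\,\|F\|_{2,p}.$$

Take $R=\lceil C'nn_1\eta^{-1}\log M\rceil$ in Lemma 4, with $C'$ large. Compute $(\Pi F)S^T=\Pi(FS^T)$, decode each row, and keep its $n$ largest entries. Call the result $\mathcal T(F)$. By (11) and (7),

$$\|\mathcal T(F)-\Pi F\|\le C\eta\|F\|_{2,p}.\tag{13}$$

Also by (11), the $(2,p)$ norm of each block of $\mathcal T(F)$ exceeds that of the same block of $\Pi F$ by at most $\eta\|F\|_{2,p}$.

Each column of $FS^T$ requires one solve with $A-i\gamma$. The fast sine transform does this in $O(J\log J)$ operations. The work for $\mathcal T(F)$ is thus $J$ times a polynomial in $1/\eta$ and $\log J$.

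*Step 3: the inner iteration.* Starting from $g^0=0$, put

$$(g^{l+1},w^{l+1})=\mathcal T(-\tilde\Psi g^l,\ v),\qquad l=0,\dots,k.$$

The degree of $g^l$ is at most $l$, and the argument of $\mathcal T$ has at most $n_1$ entries per row. Lemma 3 and Step 2 give

$$\|g^{l+1}\|_{2,p}\le(\rho+C\eta)\|g^l\|_{2,p}+C.$$

For small $\eta$ these norms stay bounded. Subtracting (6) and using (12) and (13), we obtain

$$\|g^{l+1}-g\|\le\kappa\|g^l-g\|+C\eta,\qquad \|w^{l+1}-w\|\le C\|g^l-g\|+C\eta.$$

Hence $\|w^{k+1}-w\|\le C\eta$.

Define each interior nodal value from the Gauss values of one adjacent element. This map is bounded in $L^2$ and reproduces $V$. It yields $\tilde w(v)\in V\otimes\ell^2(\Lambda)$ with error $C\eta$ and at most $2^dn$ entries per nodal row.

*Step 4: the variance penalty.* By Lemma 1, the correct $v$ is the fixed point of

$$v\mapsto\frac{\bar y+\alpha\,\mathbb E\operatorname{Im}\gamma(K-i\gamma)^{-1}v}{1+\alpha}.$$

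This map contracts by the factor $\alpha/(1+\alpha)$. Iterate it from $0$, using $\tilde w(v)$ in place of the exact solution. After $l$ steps the error is at most $(\alpha/(1+\alpha))^l+C(1+\alpha)\eta$, and the norm of the iterate is at most $1+C(1+\alpha)\eta$.

Take $\eta=c\varepsilon/(1+\alpha)$ with $c$ small, and $l=\lceil(1+\alpha)\log(4/\varepsilon)\rceil$. Since $\|\gamma(K-i\gamma)^{-1}\|\le1$, one more inner solve gives the required accuracy. ∎

## 3 The parabolic control problem

Now let the constraint be

$$\partial_ty-\nabla\cdot(a\nabla y)=u\quad\text{in }(0,T)\times D,\qquad y(0)=0.$$

The norms in (1) and the mixed norms include integration in time. We take $V=H_0^1(D)$, continuous time and any $\Lambda$ as in Section 1.1. Again $w=\gamma^{-1}u+iy$.

**Theorem 3.** *Assume (2). There are $s>0$ and $C$, depending only on $\kappa$ and $d$, such that the optimal pair satisfies*

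$$\sigma_n^{\rm loc}(w)\le Cn^{-s}\|\bar y\|,\qquad \sigma_n(w)\le C'n^{-s}\|\bar y\|.$$

*The constant $C'$ depends only on $\kappa$, $d$, $\gamma$ and $T$.*

*Proof.* Let $\mathcal L=\partial_t+K$ with zero initial value. Its adjoint is $-\partial_t+K$ with zero final value. Put $z=u/\gamma$ and define $v$ as in Lemma 1. The optimality system is

$$\mathcal Ly-\gamma z=0,\qquad \mathcal L^*z+\gamma y=\gamma v.\tag{14}$$

Thus $y=\gamma^2(\gamma^2+\mathcal L^*\mathcal L)^{-1}v$, and $\|v\|\le\|\bar y\|$ follows as before.

Let $B=\partial_t+A+\gamma$ with zero initial value, and define

$$\mathcal P=\operatorname{diag}\big(\gamma\mathcal DB^{-1}\mathcal D^*,\ \gamma\mathcal D(B^*)^{-1}\mathcal D^*\big).$$

After reflection in space and extension of the data by zero in time, the two blocks are restrictions of multipliers with symbols

$$\frac{(i\theta,\sqrt\gamma)(i\theta,\sqrt\gamma)^*}{\pm i\omega+|\theta|^2+\gamma}.$$

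As functions of $(\omega,\theta,\sqrt\gamma)$, these are smooth away from the origin and parabolically homogeneous of degree zero. By Proposition 1, $\mathcal P$ and $\mathcal P^*$ are bounded in the norms $(2,2)$, $(2,3/2)$ and $(3/2,3/2)$, uniformly in $\gamma$ and $T$.

Define the pointwise operator

$$\mathcal M(g_1,y,g_2,z)=(-\Psi g_1,\ y+z,\ -\Psi g_2,\ z-y)$$

and set $\mathcal A=I-\mathcal P\mathcal M$. By (3), both $\mathcal A$ and $\mathcal A^*$ are uniformly bounded in the same three norms. For $W=(\mathcal Dy,\mathcal Dz)$ and $f=(0,0,0,v)$, system (14) reads

$$\mathcal AW=\mathcal Pf.\tag{15}$$

We claim that $\mathcal A$ is uniformly bounded below on $L^2$. It suffices to consider real functions. Let $\mathcal AW_0=E$. Then $W_1=W_0-E$ satisfies $W_1=\mathcal P(\mathcal MW_1+F)$ with $F=(F_1,F_2)=\mathcal ME$. Consequently $W_1=(\mathcal Dy_1,\mathcal Dz_1)$, where, in the weak sense,

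$$\mathcal Ly_1-\gamma z_1=\gamma\mathcal D^*F_1,\qquad \mathcal L^*z_1+\gamma y_1=\gamma\mathcal D^*F_2.$$

Testing with $(-z_1,y_1)$ and adding gives

$$\|y_1\|^2+\|z_1\|^2\le\|F\|\|W_1\|.$$

Testing with $(y_1,z_1)$ and dropping the nonnegative terms at $t=0$ and $t=T$ gives

$$(1-\kappa)\gamma^{-1}\big(\|\nabla y_1\|^2+\|\nabla z_1\|^2\big)\le\|F\|\|W_1\|.$$

Hence $\|W_0\|\le C\|E\|$, which proves the claim.

For a small $c>0$, the operator $I-c\mathcal A^*\mathcal A$ is therefore a uniform strict contraction on $L^2$. By interpolation, it remains one in the norms $(2,p)$ and $(p,p)$ for some $p<2$. Choose $p$ so close to $2$ that $s=1/p-1/2<1/(d+2)$. The Neumann series for the normal equations of (15) yields

$$\|W\|_{r,p}\le C\|v\|_{L^r},\qquad r\in\{p,2\}.$$

The case $r=2$ and (4) prove the first assertion.

For the second, each $y_\nu$ is obtained by applying $\gamma B^{-1}\mathcal D^*$ to a block of $(\mathcal MW+f)_\nu$, and likewise $z_\nu$ with $B^*$. The periodic heat kernel and its gradient belong to $L^{1/(1-s)}$ on $(0,T)$ times the torus, because $s<1/(d+2)$. By Young's inequality, these operators map $L^p$ to $L^2$. The case $r=p$ now bounds $\sum_\nu\|w_\nu\|_{L^2}^p$, and (4) finishes the proof. ∎

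## 4 The contrast limits the rate

For $d=2$, Theorem 1 gives a rate of at least $1/2-C\kappa$. We now show that a loss of nearly this order is unavoidable. The following two classical results will be used.

**Proposition 2** (lamination; [1, 2]). *Layer finitely many positive diagonal tensors normal to a coordinate direction, with given volume fractions. The H-limit is diagonal. Its normal entry is the weighted harmonic mean of the normal entries, and its other entries are weighted arithmetic means. The construction can be iterated finitely often, with a sequence of geometries that does not depend on the conductivities. The Dirichlet resolvents then converge in operator norm on $L^2(D)$.*

**Proposition 3** (V. A. Markov; [9]). *If a polynomial of degree $n$ is bounded by $1$ on $[0,1/4]$, its $r$th Taylor coefficient at $0$ has modulus at most $8^rn^{2r}/(r!)^2$.*

**Theorem 4.** *Consider the stationary problem with $d=2$, $V=H_0^1(D)$, $\Lambda=\mathbb N_0^N$ and $\bar y=\sin(\pi x_1)\sin(\pi x_2)$. Fix $\alpha\ge0$, $\beta>0$ and $\delta>0$. There is $c=c(\alpha,\beta,\delta)>0$ with the following property. Suppose that, for some $\kappa\in(0,1)$, $s$ and $C$,*

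$$\sigma_n^{\rm loc}(y)\le Cn^{-s}\tag{16}$$

*for all $n$, all $N$ and all coefficients satisfying (2). Then*

$$s\le\tfrac12-c\,\kappa^{1+\delta}.$$

*The same conclusion holds with $\sigma_n$ in place of $\sigma_n^{\rm loc}$.*

*Proof.* The last assertion follows from $\sigma_n^{\rm loc}\le\sigma_n$. The class (2) grows with $\kappa$, so we may assume $\kappa\le1/2$. Constants below may depend on $\alpha$ and $\beta$.

*Step 1: reduction to networks.* A *network* is a finite rooted tree. Each leaf carries a conductivity $1+\sum_jc_j\xi_j$ with $\sum_j|c_j|\le\kappa$. Each inner node layers its children with given volume fractions, either normal to $x_1$ (*in series*) or normal to $x_2$ (*in parallel*). Let $\operatorname{diag}(A_1,A_2)$ be the resulting tensor. Thus $A_1$ is computed by harmonic means at series nodes and by arithmetic means at parallel nodes.

By Proposition 2, this tensor is, for every $\xi$, the H-limit of one sequence of coefficients satisfying (2). By Lemma 1 and dominated convergence, the optimal states converge in $L^2$. The target is an eigenfunction of the limit operator with eigenvalue $\pi^2(A_1+A_2)$. The limit state is therefore

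$$c_*\,\Phi(A_1+A_2)\,\bar y,\qquad \Phi(z)=\frac{\gamma^2}{\gamma^2+\pi^4z^2},$$

with a deterministic factor $c_*\in[(1+\alpha)^{-1},1]$.

The functional $\sigma_n^{\rm loc}$ is continuous in $L^2$, so (16) passes to the limit. Hence the scalar function $\Phi(A_1+A_2)$ has $n$-term error $O(n^{-s})$, uniformly over all networks. Let $1<p<2$ with $1/p-1/2<s$. Summing over dyadic blocks of its ordered Legendre coefficients gives

$$\|\Phi(A_1+A_2)\|_{\ell^p}\le C_*\quad\text{for every network},\tag{17}$$

where the norm is that of the coefficient sequence. We shall contradict (17) for a suitable $p>1$.

*Step 2: a large quadratic term.* Take a complete binary tree of even depth $m$ with equal volume fractions. Use series nodes at even depths and parallel nodes at odd depths, the root having depth $0$. Give leaf $x$ the conductivity $1+t_x$.

The harmonic mean of $1+t$ and $1+t'$ is

$$1+\frac{t+t'}2-\Big(\frac{t-t'}2\Big)^2+\text{higher-order terms}.$$

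Consequently, a series node at depth $i$ contributes $-2^{-i}\big(2^{i-m}\sum\pm t_x\big)^2$ to the quadratic part of $A_1$. The sum runs over the leaves below that node, with opposite signs on its two subtrees.

Suppose two leaves have their last common ancestor at an even depth $j$. The coefficient of $t_xt_{x'}$ is then

$$q_{xx'}=2^{1-2m}\Big(2^j-\sum_{i<j,\ i\text{ even}}2^i\Big)\ge\frac23\,2^{j+1-2m}.$$

Call a leaf *left* or *right* according to its position under its parent. For each even $j\le m-2$, there are $2^{2m-j-3}$ left–right pairs with last common ancestor at depth $j$. Each such depth contributes at least $1/6$, and so

$$Q:=\sum_{x\text{ left},\ x'\text{ right}}|q_{xx'}|\ge m/12.\tag{18}$$

*Step 3: a large multilinear term.* For each power of two $k$, we construct a tree $\mathcal N_k$ with leaf conductivities $1\pm\eta_l$. It has $k^m$ variables $\eta_l$, each with one of $k$ colours. We compute with power series modulo the ideal generated by products of two variables of the same colour, squares included. The construction ensures that

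$$A_1\equiv1+P_k,\tag{19}$$

where each monomial of $P_k$ contains exactly one variable of each colour. The absolute values of the coefficients of $P_k$ will sum to $Q^{k-1}$.

Let $\mathcal N_1$ be a single leaf $1+\eta_1$. To construct $\mathcal N_{2k}$, replace the leaves of the tree in Step 2 by copies of $\mathcal N_k$ with disjoint sets of variables. Use colours $1,\dots,k$ at left leaves and $k+1,\dots,2k$ at right leaves.

Modulo the ideal, only the constant, the linear terms and the left–right quadratic terms of Step 2 survive. Put this tree in parallel, with equal fractions, with a second copy in the same variables but with those of colours $1$ and $k+1$ negated. The linear terms cancel, leaving

$$P_{2k}=\sum_{x\text{ left},\ x'\text{ right}}q_{xx'}P_k^{(x)}P_k^{(x')}.$$

Different pairs produce different monomials. This proves (19) and the formula for the coefficient sum.

*Step 4: passing to Legendre coefficients.* Fix $k\ge4$, and put $N_0=k^m$ and $M=N_0^{2k+2}$. Make $\mathcal N_k$ a network by substituting

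$$\eta_l=\frac\kappa M\sum_{i=1}^M\xi_{l,i}.$$

Write $P_k=\sum_Sp_S\prod_{l\in S}\eta_l$, and define the test polynomial

$$b=\sum_S\operatorname{sign}(p_S)\prod_{l\in S}\Big(\sum_{i=1}^M\sqrt3\,\xi_{l,i}\Big).$$

It has mean zero. Its nonzero Legendre coefficients are $\pm1$, and there are at most $(N_0M)^k=e^L$ of them, where $L=k(2k+3)m\log k$. Choose $p$ with conjugate exponent $p'=L$. Then

$$\|b\|_{\ell^{p'}}\le e,\qquad \|b\|\le e^{L/2}.\tag{20}$$

Integration by parts gives $\mathbb E[\sqrt3\,\xi F(\xi)]=3^{-1/2}\mathbb E'[F'(\xi)]$, where $\mathbb E'$ uses the density $\frac34(1-\xi^2)$. It follows that

$$X:=\mathbb E[bA_1]=(\kappa/\sqrt3)^k\sum_S\operatorname{sign}(p_S)\,\mathbb E_S[\partial_SA_1(\eta)].$$

Here $\partial_S=\prod_{l\in S}\partial_{\eta_l}$. Under $\mathbb E_S$, one variable $\xi_{l,1}$ for each $l\in S$ has the modified density.

Arithmetic and harmonic means preserve the disc $|z-1|<1$, because both the disc and its image under inversion are convex. Thus $A_1$ is holomorphic and bounded by $2$ on the unit polydisc in $\eta$. By Cauchy's estimates, its derivatives of order $k+1$ are bounded by $C_k$ when all $|\eta_l|\le1/2$. Since $\mathbb E_S|\eta_l|\le M^{-1/2}$ and $\partial_SA_1(0)=p_S$,

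$$|\mathbb E_S[\partial_SA_1]-p_S|\le C_kN_0M^{-1/2}=C_kN_0^{-k}.$$

There are at most $N_0^k$ sets $S$. With (18), we obtain

$$X\ge(\kappa/\sqrt3)^k\big((m/12)^{k-1}-C_k\big).\tag{21}$$

From now on, $m$ is large enough that the right-hand side is positive.

*Step 5: amplification.* Assume (17) for this $p$. Take $r$ independent copies of the network, with tensors $\operatorname{diag}(A_1^{(i)},A_2^{(i)})$ and test polynomials $b_i$. Put them in parallel, each with fraction $\theta/r$, together with conductivity $1$ in fraction $1-\theta$. The resulting tensor has trace

$$\operatorname{tr}(\theta)=1+\theta U+\frac1{1+\theta U'},\qquad U=\frac1r\sum_i(A_1^{(i)}-1),\quad U'=\frac1r\sum_i\Big(\frac1{A_2^{(i)}}-1\Big).$$

Define

$$\lambda(\theta)=\mathbb E\big[b_1\cdots b_r\,\Phi(\operatorname{tr}(\theta))\big],$$

and let $\lambda_r$ be its $r$th Taylor coefficient at $0$.

By (17), (20) and Hölder's inequality, $|\lambda|\le C_*e^r$ on $[0,1]$. Also $|U|\le1/2$ and $|U'|\le1$. For complex $|\theta|\le1/2$ the trace therefore has real part at least $1$, while the poles of $\Phi$ are imaginary. Hence $\lambda$ is holomorphic there, with $|\lambda|\le Ce^{rL/2}$.

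Its Taylor polynomial of degree $\lceil rL\rceil$ consequently differs from it by at most $C$ on $[0,1/4]$. Proposition 3 gives

$$\limsup_{r\to\infty}|\lambda_r|^{1/r}\le CL^2,\tag{22}$$

with an absolute constant. In particular, this constant does not involve $C_*$.

We next compute $\lambda_r$. Put $X'=\mathbb E[b/A_2]$. Expand the part of degree $r$ of $\Phi(\operatorname{tr}(\theta))$ in the contributions of the individual copies. Since $\mathbb Eb_i=0$, only terms containing every copy exactly once survive. Therefore

$$\lambda_r=\frac{r!}{r^r}\,\phi_r,\qquad\text{where}\quad \sum_{r\ge0}\phi_rz^r=\Phi\Big(1+Xz+\frac1{1+X'z}\Big).$$

With $\zeta=i\gamma/\pi^2$, this rational function has a pole at each root of

$$(2-\zeta)+\big(X+(1-\zeta)X'\big)z+XX'z^2.$$

The numbers $X$ and $X'$ are real and $1-\zeta$ is not, so $|X+(1-\zeta)X'|\ge cX$. The formula for the sum of the reciprocal roots then shows that some root has modulus at most $C/X$. By the Cauchy–Hadamard formula and $r!\ge(r/e)^r$,

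$$\limsup_{r\to\infty}|\lambda_r|^{1/r}\ge cX.$$

Together with (22), this gives $X\le CL^2\le C_k'm^2$.

This contradicts (21) if $m$ is the least even integer above $C_k''\kappa^{-k/(k-3)}$, with $C_k''$ large. Thus (17) fails for our $p$, and

$$s\le\frac1p-\frac12=\frac12-\frac1L\le\frac12-c_k\kappa^{k/(k-3)}.$$

It remains to choose $k$ with $3/(k-3)\le\delta$. ∎

**Corollary 1.** *In the setting of Theorem 4, let $s_*(\kappa)$ be the supremum of the exponents $s$ for which $\sigma_n(y)=O(n^{-s})$ uniformly over all $N$ and all coefficients (2). Then $0<s_*(\kappa)<1/2$ for every $\kappa\in(0,1)$, and*

$$s_*(\kappa)=\tfrac12-\kappa^{1+o(1)}\qquad(\kappa\to0).$$

*Proof.* Combine Theorems 1 and 4. ∎

## 5 Conclusions and open questions

For uniformly elliptic affine coefficients on the cube, the optimal states and controls of both model problems are compressible at an algebraic rate, whatever the number and relative importance of the random variables. For the stationary problem on a uniform mesh, a truncated iteration with the shifted constant-coefficient operator finds such an approximation without forming any array of length $P$. In two dimensions, the contrast limits the best uniform rate.

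The exponent in Theorem 2 is large, and we make no claim about practical running times. We have not determined $s_*(\kappa)$ exactly, or its behaviour as $\kappa\to1$. A fully discrete parabolic solver and an extension to lognormal coefficients are also left open.
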